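# A SHARP THRESHOLD FOR ZERO DUALITY GAP IN HIGHER-ORDER SYMMETRIC DUALITY OVER CONES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the higher-order symmetric dual multiobjective programs of Tang, Yang and Gao in Hilbert spaces, for a fixed weight vector and under the pseudoinvexity hypotheses that give weak duality. Suppose that the primal value is finite, that each partial gradient of the weighted objective has modulus of continuity $O(t^\theta+t)$ in its own variable and is Lipschitz in the other, and that the higher-order terms charge $O(\sigma^\alpha)$ for a stationarity residual $\sigma$. We prove that these assumptions force a zero duality gap if and only if $\alpha+\theta>1$. No convexity, compactness or nondegeneracy is needed. For $\alpha+\theta\le1$ we construct a self-dual scalar pair on $\ell^2$, with $C^\infty$ data, whose two values are finite and different. We also obtain a minimax theorem for functions with Lipschitz gradient whose nearly stationary points in each variable are uniformly nearly optimal, and show that it fails for every Hölder exponent below one.

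*2020 Mathematics Subject Classification.* Primary: 90C46, 49J35; Secondary: 90C26, 90C29, 90C48.

*Key words and phrases.* Multiobjective programming, higher-order symmetric duality, duality gap, minimax theorem, invexity.

## 1. Introduction.

The symmetric dual programs of Dorn [6] and of Dantzig, Eisenberg and Cottle [4] arise from a minimax problem when each inner optimization is replaced by its stationarity conditions. Bazaraa and Goode [1] treated cone constraints, Mond and Hanson [12] treated function spaces, and Chandra and Kumar [3] worked with pseudoinvex functions. The higher-order duals of Mangasarian [11] allow stationarity to be violated at a price, so that approximate solutions also give bounds. Multiobjective higher-order symmetric pairs over cones were studied by Suneja and Louhan [15] and by Tang, Yang and Gao [16].

In this theory generalized convexity shows that the bounds are valid. That they are tight is proved under assumptions of another kind. Theorem 3.2 of [16] starts from an efficient solution and requires, among other things, a definite Hessian and linearly independent gradients there. The last condition never holds when the cones are whole spaces, because the primal constraint is then itself a linear dependence. We ask when the hypotheses of weak duality already close the gap.

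We answer in terms of two exponents. The exponent $\theta\in[0,1]$ measures the smoothness of the weighted objective, whose coupling is assumed Lipschitz (Definition 2.2). The exponent $\alpha>0$ measures the price charged by the higher-order terms (Definition 3.1). For pairs in Hilbert spaces with a fixed weight vector and finite primal value, a zero gap is guaranteed exactly when

$$\alpha+\theta>1 .$$

The positive half rests on a minimax theorem. Unlike the theorem of Sion [14], it assumes neither quasiconvexity nor compactness, and the function need not be weakly semicontinuous in either variable.

The closest results known to us are finite-dimensional. Yang, Kiyavash and He [19] treat the two-sided Polyak–Łojasiewicz condition, which corresponds to $(\alpha,\theta)=(2,1)$. Daskalakis, Foster and Golowich [5] prove convergence of gradient methods under two-sided gradient dominance, which corresponds to $(1,1)$. Thoma, Shen and He [18] study solution sets of invex–incave problems under growth conditions at infinity. In Hilbert spaces, Thieu and Yen [17] prove a minimax theorem for functions of the special form $J(x+y)-\frac L2|y|^2$. Our positive proof uses the proximal dual function of Zhang et al. [20] and Li, Zhu and So [9]. Their subproblems are strongly convex, whereas for $\theta<1$ ours need be neither convex nor solvable.

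The negative half takes more work. It starts from the failure of Brouwer's theorem for Lipschitz maps in infinite dimensions [2, 10, 13], and uses it to remove nonoptimal stationary points at a controlled cost in smoothness.

Section 2 fixes notation. Section 3 contains the minimax and duality theorems, and Section 4 the counterexample. Section 5 concludes.

## 2. Preliminaries.

Let $H_1,H_2$ be real Hilbert spaces and let $C_i\subseteq H_i$ be closed convex cones with dual cones $C_i^+$. Let $K\subseteq\mathbb R^k$ be a closed convex pointed cone. Fix $e\in\operatorname{int}K$ and $\lambda\in\operatorname{int}K^+$ with $\lambda^Te=1$. Let $f:H_1\times H_2\to\mathbb R^k$ be $C^1$, and put $F=\lambda^Tf$. If a real function $b$ is differentiable in its last variable $p$, write

$$b^\sharp=b-\langle p,\nabla_pb\rangle .$$

We state the two notions of [16] in the form used in its proof of weak duality.

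**Definition 2.1.** A differentiable $\mathbb R^k$-valued map $a$ on a Hilbert space is *higher-order strongly $K$-pseudoinvex* with respect to $b$ and $\eta$ if, for all $x,u,r$,

$$-Da(u)\eta(x,u)-\langle\nabla_rb(u,r),\eta(x,u)\rangle e\notin\operatorname{int}K\ \Longrightarrow\ a(x)-a(u)-b^\sharp(u,r)e\in K .$$

It is *higher-order strictly $K$-pseudoinvex* if this holds with "$\in K$" replaced by the weaker "$\notin-K\setminus\{0\}$".

**Definition 2.2.** Let $0\le\theta\le1$. The function $F$ is *$\theta$-regular* if, for some $L>0$ and all $y$ and $x\ne x'$,

$$|\nabla_xF(x,y)-\nabla_xF(x',y)|\le L(|x-x'|^\theta+|x-x'|),\tag{1}$$
$$|\nabla_yF(x,y)-\nabla_yF(x',y)|\le L|x-x'|,\tag{2}$$

and the same inequalities hold with the roles of $x$ and $y$ interchanged.

Thus $1$-regular means that $\nabla F$ is Lipschitz. A *gauge* is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0+)=0$. It has *order* $\alpha$ if $\psi(\sigma)\le C\sigma^\alpha$ for $\sigma\le1$.

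Let $X\subseteq H_1$ and $Y\subseteq H_2$ be nonempty closed convex sets, with normal cones $N_X$ and $N_Y$. Put

$$\Phi(x)=\sup_{y\in Y}F(x,y),\qquad\Psi(y)=\inf_{x\in X}F(x,y),$$
$$\sigma_1(x,y)=\operatorname{dist}(-\nabla_xF(x,y),N_X(x)),\qquad\sigma_2(x,y)=\operatorname{dist}(\nabla_yF(x,y),N_Y(y)).$$

The *slope* of a function $\Theta$ at $x$ is $\limsup_{x'\to x}(\Theta(x)-\Theta(x'))_+/|x-x'|$. The residuals $\sigma_1$ and $\sigma_2$ are the slopes of $F(\cdot,y)$ on $X$ and of $-F(x,\cdot)$ on $Y$.

**Lemma 2.3.** (Ekeland [7]) *Let $\Theta:X\to\mathbb R$ be lower semicontinuous and bounded below. For $x_0\in X$ and $\varepsilon>0$ there is $x\in X$ such that $\Theta(x)+\varepsilon|x-x_0|\le\Theta(x_0)$ and $\Theta(x')\ge\Theta(x)-\varepsilon|x'-x|$ for all $x'\in X$.*

## 3. Higher-order symmetric duality.

Let $h(x,y,p)$ and $g(u,v,r)$ be real functions, differentiable in the last variable. For our fixed $\lambda$, the pair of [16] is

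$$\begin{aligned}\text{(MP)}\quad&K\text{-}\min\ P=f(x,y)+h^\sharp(x,y,p)e\\&\text{s.t. } w:=\nabla_yF(x,y)+\nabla_ph(x,y,p)\in-C_2^+,\\&\qquad\langle y,w\rangle\ge0,\quad\langle p,w\rangle\ge0,\quad x\in C_1;\\[4pt]\text{(MD)}\quad&K\text{-}\max\ D=f(u,v)+g^\sharp(u,v,r)e\\&\text{s.t. } w':=\nabla_xF(u,v)+\nabla_rg(u,v,r)\in C_1^+,\\&\qquad\langle u,w'\rangle\le0,\quad\langle r,w'\rangle\le0,\quad v\in C_2.\end{aligned}$$

For this pair we always take $X=C_1$ and $Y=C_2$. Put $\operatorname{val}(\mathrm{MP})=\inf\lambda^TP$ and $\operatorname{val}(\mathrm{MD})=\sup\lambda^TD$, over feasible points. The pair has *zero duality gap* if $P_j-D_j\to0$ along some feasible sequences.

We use the hypotheses of [16, Theorem 3.1 and Remark 3(i)] at all points.

- **(H1)** For each $x\in C_1$, $-f(x,\cdot)$ is higher-order strongly $K$-pseudoinvex with respect to $-h(x,\cdot,\cdot)$ and some $\eta_2$ with $\eta_2(v,y)+y\in C_2$ for $v\in C_2$.
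- **(H2)** For each $v\in C_2$, $f(\cdot,v)$ is higher-order strictly $K$-pseudoinvex with respect to $g(\cdot,v,\cdot)$ and some $\eta_1$ with $\eta_1(x,u)+u\in C_1$ for $x\in C_1$.

The maps $\eta_i$ may depend on the frozen variable. The version with "strongly" and "strictly" interchanged is obtained by passing to $-f(y,x)$, which exchanges the two programs.

Adding a positive constant to $h$ preserves (H1) and raises the primal value. So a zero gap requires some bound on the price $h^\sharp$.

**Definition 3.1.** Let $\psi,\varphi$ be gauges. The term $h$ has *price* $\psi$ if each $(x,y)\in C_1\times C_2$ admits $p$ such that $(x,y,p)$ is feasible for (MP) and $h^\sharp\le\psi(\sigma_2(x,y))$. The term $g$ has *price* $\varphi$ if each such $(x,y)$ admits $r$ such that $(x,y,r)$ is feasible for (MD) and $-g^\sharp\le\varphi(\sigma_1(x,y))$.

**Example 3.1.** Write $\nabla_yF=a+w$, where $w$ is the projection of $\nabla_yF$ onto $N_{C_2}(y)$. Then $|a|=\sigma_2$, $w\in-C_2^+$ and $\langle y,w\rangle=\langle a,w\rangle=0$. Hence any multiple $p$ of $a$ with $\nabla_ph=-a$ is feasible. For every $f$, it follows that:

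(i) $h=-\mu|p|^q$, with $\mu>0$ and $q>1$, has a price of order $q/(q-1)$;

(ii) $h=-\frac12(|p|-\mu)_+^2$ has price $\mu\sigma+\sigma^2/2$, of order one;

(iii) if $\psi>0$ on $(0,\infty)$, then $h=-\sigma_2^2|p|^2/(4\psi(\sigma_2))$, read as $0$ where $\sigma_2=0$, has price $\psi$.

The next theorem is due to [16]. We recall the proof because we need (3).

**Theorem 3.2.** (Weak duality) *Under (H1) and (H2), all feasible values satisfy $D-P\notin K\setminus\{0\}$.*

*Proof.* Let $(x,y,p)$ be feasible and $v\in C_2$. Then $\langle\eta_2,w\rangle=\langle\eta_2+y,w\rangle-\langle y,w\rangle\le0$. A vector whose product with $\lambda$ is nonpositive lies outside $\operatorname{int}K$, so (H1) gives

$$P-f(x,v)\in K.\tag{3}$$

In the same way, (H2) gives $D-f(x,v)\notin K\setminus\{0\}$ for feasible $(u,v,r)$. As $K$ is pointed, the two relations prove the claim. ∎

We next prove the minimax theorem behind strong duality.

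**Theorem 3.3.** (Minimax) *Let $X,Y$ be nonempty, closed and convex, and let $F$ be $\theta$-regular. Suppose that*

$$\Phi(x)-F(x,y)\le\psi(\sigma_2(x,y))\quad\text{on }X\times Y,\tag{4}$$

*where $\psi$ is a gauge with $\psi(\sigma)=o(\sigma^{1-\theta})$ as $\sigma\downarrow0$.*

(a) *If $m=\inf_X\Phi>-\infty$, there is a sequence in $X\times Y$ along which $\sigma_1\to0$, $\sigma_2\to0$ and $F\to m$.*

(b) *If, for some gauge $\varphi$,*

$$F(x,y)-\Psi(y)\le\varphi(\sigma_1(x,y))\quad\text{on }X\times Y,\tag{5}$$

*then $\inf_X\sup_YF=\sup_Y\inf_XF$, and this value is finite.*

*Proof.* (a) Put $\omega(t)=L(t^\theta+t)$. For $0<d\le1$ let

$$\tau=\frac d{4\omega(d)},\qquad\delta=\psi(2Ld)+d\tau .$$

The assumption on $\psi$ gives $\delta/\tau\to0$ as $d\to0$. Since $\tau\le1/(4L)$, also $\delta\to0$. As $\omega(t)/t$ is nonincreasing,

$$\omega(d)\le\omega(t)\le t/(4\tau)\quad\text{for }t\ge d.\tag{6}$$

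Choose $z\in X$ with $\Phi(z)\le m+\delta$, and put

$$\Gamma(x,y)=F(x,y)+\frac{|x-z|^2}{2\tau},\qquad\gamma(y)=\inf_{x\in X}\Gamma(x,y).$$

By (1) and (6), $\gamma$ is finite. It is upper semicontinuous and at most $\Phi(z)$. Lemma 2.3 gives $y\in Y$ with

$$\gamma(y')\le\gamma(y)+Ld|y'-y|\quad(y'\in Y).\tag{7}$$

Applied to $\Gamma(\cdot,y)$ from the point $z$, it also gives $x\in X$ with $\Gamma(x,y)\le F(z,y)$ and

$$\langle\nabla_x\Gamma(x,y),x'-x\rangle\ge-\tfrac12Ld|x'-x|\quad(x'\in X).\tag{8}$$

Let $y'\in Y$ be close to $y$. By continuity of $\nabla_xF$, (8) holds at $(x,y')$ with $\frac12Ld$ replaced by $\omega(d)$. If $t=|x'-x|\ge d$, then (1) and (6) give

$$\Gamma(x',y')-\Gamma(x,y')\ge-t\omega(d)-t\omega(t)+\frac{t^2}{2\tau}\ge0 .$$

So the infimum defining $\gamma(y')$ may be restricted to $|x'-x|\le d$. For those $x'$, (2) gives

$$\Gamma(x',y')-\Gamma(x',y)\ge F(x,y')-F(x,y)-Ld|y'-y|.$$

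The right side is therefore a lower bound for $\gamma(y')-\gamma(y)$. Comparing with (7), we get $\sigma_2(x,y)\le2Ld$. By (4),

$$m-\delta\le F(x,y)\le\Gamma(x,y)\le F(z,y)\le m+\delta .$$

Hence $|x-z|^2\le4\tau\delta$, and (8) yields $\sigma_1(x,y)\le\frac12Ld+2\sqrt{\delta/\tau}$. Let $d\to0$.

(b) By (5), $\Psi$ is finite, so $m\ge\sup_Y\Psi>-\infty$. Along the sequence from (a), $\Psi\ge F-\varphi(\sigma_1)\to m$. ∎

**Remark 1.** If $\nabla F$ is Lipschitz, every gauge is admissible. Conditions (4) and (5) hold with gauges of order one when $F$ is convex–concave and $X,Y$ are bounded.

**Theorem 3.4.** (Strong duality) *Assume (H1) and (H2), and let $F$ be $\theta$-regular. Let $h,g$ have prices $\psi,\varphi$, where $\psi(\sigma)=o(\sigma^{1-\theta})$; this holds if $\psi$ has order $\alpha$ and $\alpha+\theta>1$. Suppose that $\operatorname{val}(\mathrm{MP})>-\infty$. Then there are feasible points $(x_j,y_j,p_j)$ of (MP) and $(x_j,y_j,r_j)$ of (MD) such that*

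$$P_j-D_j=\varepsilon_je,\qquad0\le\varepsilon_j\to0,\qquad\lambda^TP_j\to\operatorname{val}(\mathrm{MP}).$$

*These points are $\varepsilon_j$-efficient: no feasible $P$ or $D$ satisfies $P_j-\varepsilon_je-P\in K\setminus\{0\}$ or $D-D_j-\varepsilon_je\in K\setminus\{0\}$.*

*If (H2) holds with "strongly", the finiteness assumption is automatic and $\operatorname{val}(\mathrm{MP})=\operatorname{val}(\mathrm{MD})$.*

*Proof.* By (3), $\Phi(x)\le\lambda^TP$ at every feasible point. With Definition 3.1 this gives (4). For each $x\in C_1$, Lemma 2.3 provides $y\in C_2$ with $\sigma_2(x,y)$ arbitrarily small, and then some feasible $p$ has $\lambda^TP\le\Phi(x)+\psi(\sigma_2)$. Hence $\operatorname{val}(\mathrm{MP})=m$.

Take $(x_j,y_j)$ from Theorem 3.3(a), and take $p_j,r_j$ from Definition 3.1. Then $\lambda^TP_j\to m$, and $P_j-D_j=\varepsilon_je$ with $\varepsilon_j\le\psi(\sigma_2)+\varphi(\sigma_1)\to0$. Theorem 3.2 gives $\varepsilon_j\ge0$ and both efficiency statements.

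In the strong case, the analogue of (3) gives $\lambda^TD\le F(x,v)\le\lambda^TP$ for all feasible points. Since (MD) is feasible, the last assertion follows. ∎

When both prices have order above one, optimal solutions exist and no uniform smoothness is needed. The proof uses a standard error bound and a best-response argument; compare [18, Theorem 3].

**Theorem 3.5.** (Attainment) *Assume (H1), and (H2) with "strongly". Let $h$ and $g$ have prices of order $\alpha>1$. Then there are efficient solutions $(\bar x,\bar y,\bar p)$ of (MP) and $(\bar x,\bar y,\bar r)$ of (MD) with equal objective vectors.*

*Proof.* As above, (4) and (5) hold. Let $\Theta$ be as in Lemma 2.3, and suppose that $\Theta-\inf\Theta\le C\sigma^\alpha$ wherever its slope $\sigma$ is at most $1$. Start from a point with excess at most $\delta\le2C$. Lemma 2.3 with $\varepsilon=(\delta/2C)^{1/\alpha}$ gives a point within distance $\delta/\varepsilon$ whose excess is at most $\delta/2$. Iteration gives a minimizer within distance $O(\delta^{1-1/\alpha})$.

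Thus for $z\in C_1$ the function $F(z,\cdot)$ has a maximizer $y\in C_2$. As $x\to z$ we have $\sigma_2(x,y)\to0$, so $F(x,\cdot)$ has maximizers $y_x\to y$. Therefore

$$\Phi(x)-\Phi(z)\le F(x,y_x)-F(z,y_x)=\langle\nabla_xF(z,y),x-z\rangle+o(|x-z|),$$

and the slope of $\Phi$ at $z$ is at least $\sigma_1(z,y)$. Also

$$\Phi(z)-\inf\Phi\le F(z,y)-\Psi(y)\le\varphi(\sigma_1(z,y)).$$

So the first paragraph applies to $\Phi$, which has a minimizer $\bar x$. For a corresponding maximizer $\bar y$, both residuals vanish. Definition 3.1 and Theorem 3.2 complete the proof. ∎

## 4. Sharpness of the threshold.

We now construct a pair with a gap when $\alpha+\theta=1$. Let $H=\ell^2$, with unit sphere $S$.

The model is the function $\langle x,n\rangle$ on $H\times S$. Its maximum over $n$ is bounded below, yet its $x$-gradient always has norm one. It violates (4) because of the stationary point $n=-x/|x|$. We remove this point by a perturbation on a cap of radius $\rho$. With $r=|x|$, the residual on the cap becomes about $r\rho$, and the $x$-gradient changes by about $\rho$ over distances $r\rho$. The two requirements $r\approx(r\rho)^\alpha$ and $\rho\approx(r\rho)^\theta$ are compatible when $\alpha+\theta=1$.

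In this section letters are reused locally, and $c,C$ denote positive constants that may change. A map is *tame* if it is $C^\infty$ with bounded first and second derivatives. Fix smooth functions $\phi,\beta:\mathbb R\to[0,1]$ such that:

- $\phi=1$ on $[-\frac12,\frac12]$ and $\phi=0$ outside $(-1,1)$;
- $\beta$ is nondecreasing, $\beta=0$ on $(-\infty,\frac14]$ and $\beta=1$ on $[\frac34,\infty)$.

The first lemma is a smooth form of the results of [2, 10, 13]. The idea of pushing points along an infinite bounded curve comes from that work.

**Lemma 4.1.** (a) *There is a bounded tame map $R:H\to H$ with bounded support such that $|w+R(w)|\ge1$ for all $w$.*

(b) *There are $n_0\in S$ and orthogonal operators $U(n)$, $n\in S$, with $U(n)n=n_0$, such that $U$ is smooth with bounded first and second derivatives.*

*Proof.* (a) For an orthonormal basis $(a_i)_{i\ge1}$ put $\gamma(\tau)=\sum_i\phi(\tau-i)a_i$. This curve is bounded and tame. It vanishes for $\tau\le0$ and has norm at least $1$ for $\tau\ge\frac12$. Moreover, $\gamma(\tau)\perp\gamma(\tau')$ when $|\tau-\tau'|\ge2$.

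Take a grid $\tau_j=j/N$, $j\ge0$, so fine that each point of the curve is within $\frac1{16}$ of some $\gamma(\tau_j)$. Put

$$b_j(w)=\phi(4|w-\gamma(\tau_j)|),\qquad B=\sum_jb_j,\qquad\tau(w)=B^{-1}\sum_jb_j\tau_j\quad(B>0).$$

If $|\gamma(\tau_i)-\gamma(\tau_j)|<1$, then $|\tau_i-\tau_j|<2$. So locally at most $2N$ of the $b_j$ are nonzero, and $|\tau(w)-\tau_j|<2$ whenever $b_j(w)>0$. It follows that

$$T(w)=\beta(2B)\,\gamma\big(\tau(w)-4+8\beta(2B-1)\big),$$

extended by zero where $B=0$, is bounded and tame with bounded support.

Suppose that $|T(w)-w|\le\frac1{16}$. If $T(w)$ lies on the curve, then $B(w)\ge1$, so $T(w)=\gamma(\tau(w)+4)$. Otherwise $0<B(w)<\frac12$ and $T(w)$ is a nonzero multiple of $\gamma(\tau(w)-4)$, so $\tau(w)>4$. In either case choose $j$ with $b_j(w)>0$. The vectors $T(w)$ and $\gamma(\tau_j)$ are orthogonal, and one of them has norm at least $1$. But their distance is at most $\frac1{16}+\frac14$, a contradiction. Hence $R(w)=-16T(w/16)$ works.

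(b) The map $\widehat T(w)=(w+R(w))/|w+R(w)|$ is tame, and $\widehat T(Mn)=n$ on $S$ for large $M$. Put $n_i=\widehat T(iMn/N)$ for $0\le i\le N$, where $N$ is even and so large that $|n_i-n_{i-1}|\le1$ for all $n\in S$. Then $n_0$ is constant and $n_N=n$. Reflection in $(n_i+n_{i-1})^\perp$ sends $n_i$ to $-n_{i-1}$. Let $U(n)$ be the product of these reflections. ∎

For $z=(u,v)\in H\times H$ put $Q(z)=\frac12(|u|^2-|v|^2)$. We remove the critical point of $Q$ with the help of one more variable $t$. The device is a periodic family of functions whose critical values all increase with $t$. It is analogous to the positive loops of contact geometry [8].

**Lemma 4.2.** *There is a bounded tame function $E(t,z)$ on $\mathbb R\times H\times H$, vanishing for $|z|\ge1$, such that $|\nabla_{(t,z)}(Q+E)|\ge c>0$ everywhere.*

*Proof.* Let $m=\sup|R|$, and for $0\le s\le1$ put

$$p_s=u+s\,\phi(|u|/M)R(v).$$

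Take $M\ge2m+2$ so large that $\|D_up_s-I\|\le\frac12$. Then the derivative of $z\mapsto(p_s,v)$ has a uniformly bounded inverse.

We have $|p_1|+|u-v|\ge1$. For $|u|\le M/2$ this follows from Lemma 4.1(a), and otherwise from $|p_1|\ge|u|-m$. Consequently $|v|\le(1+m)(|p_1|+|u-v|)$. Choose $a\ge2$ with

$$1+2|v|^2\le a(|p_1|^2+|u-v|^2)\quad\text{for all }z,$$

and define

$$q_0=|v|^2-a|u-v|^2,\qquad q_1=a|u|^2-|v|^2,\qquad Q_s=a|p_s|^2-|v|^2 .$$

Then $Q_0=q_1$ and $Q_1\ge q_0+1$. Put $Jz=(u,2u-v)$. Every convex combination $q$ of $q_0$ and $q_1$ satisfies

$$\langle\nabla q(z),Jz\rangle=2q(u,u)-2q(0,v-u)\ge2|u|^2+2|v-u|^2\ge\tfrac23|z|^2.\tag{9}$$

Define a smooth function, of period $3$ in $t$, by

$$V(t,z)=\frac t3+\begin{cases}q_0+\beta(t)(Q_1-q_0-1),&0\le t\le1,\\Q_{1-\beta(t-1)}-1,&1\le t\le2,\\q_1+\beta(t-2)(q_0-q_1)-1,&2\le t\le3.\end{cases}$$

On the first interval $\partial_tV\ge\frac13$. On the second, with $s=1-\beta(t-1)$, we have $|\nabla_zV|\ge c|p_s|$ and $|\partial_tV-\frac13|\le C|p_s|$. On the third, $|\nabla_zV|\ge c|z|$ by (9), and $|\partial_tV-\frac13|\le C|z|^2$. Hence $\inf|\nabla V|>0$.

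Outside a large ball in $z$, $V(t,\cdot)$ is a convex combination of $q_0,q_1$ plus a constant of modulus at most $1$. Choose a smooth radial cutoff $\xi(z)\in[0,1]$ with bounded support, equal to $1$ on that ball, such that $|z||\nabla\xi|\le\varepsilon$. Put $\widetilde V=q_1+\xi(V-q_1)$. Outside the ball, (9) gives

$$\langle\nabla_z\widetilde V,Jz\rangle\ge(\tfrac23-C\varepsilon)|z|^2 .$$

So $\inf|\nabla\widetilde V|>0$ for small $\varepsilon$. Rescaling $u$ and $v$ turns $\widetilde V$ into $Q+E$, with $E$ bounded and tame. Replacing $E$ by $\delta^2E(t/\delta,z/\delta)$ for small $\delta$ gives the required support. ∎

**Lemma 4.3.** *Let $0\le\theta<1$ and $\alpha=1-\theta$. There are a separable Hilbert space $Z$ and $C^\infty$ functions $G:H\times Z\to\mathbb R$, $\pi_1:H\to[0,\infty)$ and $\pi_2:Z\to[0,\infty)$ with the following properties, where $\widehat G(x)=\sup_yG(x,y)$.*

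(i) *$G$, $\nabla G$, $\nabla_{xy}G$ and $\nabla_{yy}G$ are bounded, and $|\nabla_xG(x,y)-\nabla_xG(x',y)|\le C|x-x'|^\theta$. Each $\pi_i$ has bounded Hessian and satisfies $\pi_i\le C(|\nabla\pi_i|+|\nabla\pi_i|^2)$.*

(ii) *$\langle\nabla_yG,\nabla\pi_2\rangle\le0$. The quantity $\sigma=|\nabla_yG|+|\nabla\pi_2|$ is positive, and $\widehat G(x)-G(x,y)\le C\sigma^\alpha$.*

(iii) *$G\ge-2$ and $\widehat G\ge20$. Where $G\ge-1$, we have $|\mu\nabla_xG+\nabla\pi_1|\ge c\mu$ for all $\mu\in[0,1]$.*

*Proof.* Put $\rho=\rho(r)=\kappa r^{\theta/\alpha}$, where $\kappa>0$ will be small. The constants in Steps 1–3 do not depend on $\kappa$.

*Step 1: a perturbation for every scale.* Identify $H$ with $H\oplus H$, so that $z=(z^0,z^1)$ and $Q(z)=Q(z^0)+Q(z^1)$. Let $[i]\in\{0,1\}$ be the parity of $i$. For $t=(t^0,t^1)\in\mathbb R^2$ put

$$A(r,t,z)=\sum_{i\in\mathbb Z}\phi(\log r-i)\,E\big(t^{[i]}/\rho(\exp i),\,z^{[i]}\big).$$

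For each $r$, at most two terms occur. They involve disjoint variables, and one has coefficient $1$. In these terms $\rho(\exp i)$ is comparable to $\rho(r)$. Lemma 4.2 therefore gives $\rho|\nabla_tA|+|\nabla_z(Q+A)|\ge c$.

For $N\ge1$, the $z$-gradient of $\phi(|z|/2N)A$ has a bound $C_0$ independent of $N$. Fix $N=C_0+1$. Choose a tame convex radial function $\Omega$ with $\Omega(v)=|v|^2/2$ for $|v|\le N$, and set

$$\Lambda(r,t,z)=\phi(|z|/2N)A(r,t,z)-\Omega(v).$$

For $|z|\ge N$ we have $|(u,\nabla\Omega(v))|\ge N$. So, everywhere,

$$\rho|\nabla_t\Lambda|+|u+\nabla_u\Lambda|+|\nabla_v\Lambda|\ge c.\tag{10}$$

*Step 2: confinement to the sphere.* Let $Z$ consist of the points

$$y=(w,v',t',v,t,s)\in H\times H\times\mathbb R\times H\times\mathbb R^2\times\mathbb R .$$

Choose smooth functions of one variable as follows:

- $m(\tau)=1-\tau^2/2$ on $[0,\frac14]$, $m(\tau)=(\tau-1)^2$ on $[\frac12,\infty)$, and $m'<0$ on $(0,1)$;
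- $j$ is convex, vanishes exactly on $(-\infty,1]$, and has constant positive second derivative near $+\infty$;
- $b$ is convex, equals $\exp(-s)$ for $s\ge0$, and has constant positive second derivative near $-\infty$.

Take $\delta\in(0,\frac14]$ with $\delta^2|E|\le\frac12$, and put

$$W=\Big[-m(|w|)-\tfrac12|v'|^2+\delta^2E\big(t'/\delta,(w,v')/\delta\big)\Big]-j(|v|)-b(s).$$

Then $W<0$, its Hessian is bounded, and $\nabla W$ is bounded on $\{W\ge-1\}$. On $\{W>-\frac14\}$ we have $\frac12<|w|<\frac32$, $|v|\le C$, and

$$W=-(|w|-1)^2-\tfrac12|v'|^2-j(|v|)-\exp(-s).\tag{11}$$

Furthermore,

$$|\nabla W|^2\ge c|W|\quad\text{on }\{W\le-\tfrac18\}.\tag{12}$$

Indeed, the three summands of $W$ are nonpositive and involve separate variables. So it suffices to check the same inequality for each summand where it is at most $-\frac1{24}$. For the bracket on $|(w,v')|\le\delta$ this is Lemma 4.2. In all other cases it follows directly from the choice of $m,j,b$.

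*Step 3: removal of the antipode.* Let $0<r=|x|<1$ and $W(y)>-\frac14$. Put $n=w/|w|$, and let $u$ be the projection of $U(x/r)n$ onto $n_0^\perp\cong H$. Then $|u|^2=1-\langle x/r,n\rangle^2$. On the hemisphere $\langle x,n\rangle<0$, $u$ is a chart and $\langle x,n\rangle=-r\sqrt{1-|u|^2}$.

Assume $2N\kappa<\frac12$, and call $\{n:\langle x,n\rangle<0,\ |u|\le2N\rho\}$ the *cap*. Define

$$\Delta(x,y)=\beta(s+\log r)\,r\rho^2\cdot\begin{cases}\Lambda(r,t,(u,v)/\rho),&\langle x,n\rangle<0,\\-\Omega(v/\rho),&\langle x,n\rangle\ge0,\end{cases}$$

and $\Delta(0,y)=0$. Outside the cap the first formula reduces to the second. The factor $\beta$ vanishes near every point with $x=0$. So $\Delta$ is $C^\infty$. We claim that

$$|\Delta|+|\nabla_y\Delta|\le Cr\rho,\quad|\nabla_x\Delta|\le C\rho,\quad\|\nabla_{xx}\Delta\|\le C/r,\quad\|\nabla_{xy}\Delta\|+\|\nabla_{yy}\Delta\|\le C.\tag{13}$$

The term containing $A$ is $O(r\rho^2)$ and is supported where $|(u,v)|\le2N\rho$. By Lemma 4.1(b), each derivative in $x$ multiplies this bound by at most $C/(r\rho)$, and each derivative in $y$ by at most $C/\rho$. For the other term, regard $\beta(s+\log r)\rho^2\Omega(v/\rho)$ as a function of $(\log r,v,s)$. Since $\Omega$ is tame and $|v|\le C$, this function and its first derivatives are $O(\rho)$, and its second derivatives are $O(1)$. Multiplication by $r$ gives (13).

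If $|x'|\le|x|=r$ and $d=|x-x'|$, then (13) implies

$$|\nabla_x\Delta(x,y)-\nabla_x\Delta(x',y)|\le C\min\{\rho,d/r\}\le C\rho^\alpha(d/r)^\theta\le Cd^\theta.\tag{14}$$

Here the bound $Cd/r$ comes from the Hessian when $d\le r/2$, and from $\rho\le1$ otherwise.

*Step 4: properties (i) and (ii).* Choose a smooth $\zeta:\mathbb R\to[0,1]$ with $\zeta=0$ on $(-\infty,-\frac15]$ and $\zeta=1$ on $[-\frac18,\infty)$. Choose a smooth convex $\vartheta$ that is constant on $(-\infty,-1]$ and is the identity on $[-\frac14,\infty)$. For $|x|\le r_0$, where $r_0<\frac1{16}$ will be small, put

$$G_0=\vartheta(W)+\zeta(W)(\langle x,n\rangle+\Delta),\qquad\pi_2=\vartheta(W)-W .$$

By (13) and (14), $G_0$ satisfies (i). Convexity gives $0\le\pi_2\le(1-\vartheta'(W))|W|$, so (12) gives (i) for $\pi_2$. Where $\nabla\pi_2=(\vartheta'(W)-1)\nabla W$ is nonzero, we have $\nabla_yG_0=\vartheta'(W)\nabla W$. This proves the sign condition in (ii).

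For small $\kappa$ we have $|\Delta|\le r/4$, and $\Delta\le0$ outside the cap. Hence $G_0\le r$. Taking $w\in S$ with $\langle x,w\rangle=r$, $v=v'=0$ and $s\to\infty$ shows that $\sup_yG_0=r$.

Define $\sigma$ as in (ii), for $G_0$. On $\{W\le-\frac18\}$ we have $\sigma\ge|\nabla W|-Cr\ge c$ for small $r_0$. So (ii) holds there, because $G_0$ is bounded.

On $\{W>-\frac18\}$ we have $G_0=W+\langle x,n\rangle+\Delta$, with $W$ given by (11), and $\sigma=|\nabla_yG_0|$ is bounded. The radial derivative in $w$ and the derivative in $v'$ give $(|w|-1)^2+|v'|^2\le C\sigma$. It remains to prove

$$\exp(-s)\le C\sigma,\qquad j(|v|)+r-\langle x,n\rangle-\Delta\le C\sigma^\alpha,\tag{15}$$

where $C$ may depend on $\kappa$. The first inequality also shows that $\sigma>0$. Let $c_1\in(0,1)$ be a small constant, independent of $\kappa$.

Suppose first that $x=0$ or $\sigma\ge c_1r\rho$. Since $r\rho=\kappa r^{1/\alpha}$, we have $r\le C\sigma^\alpha$. By (13), $|\nabla_y\Delta|\le C\sigma$, so $j'(|v|)+\exp(-s)\le C\sigma$. As $j(|v|)\le|v|j'(|v|)$, (15) follows.

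Suppose now that $\sigma<c_1r\rho$. By (13), $\exp(-s)\le\sigma+Cr\rho\le r/3$ for small $\kappa$. So the factor $\beta$ equals $1$ near $y$, and $\exp(-s)\le\sigma$.

We claim that $n$ is outside the cap. If $|v|>1$, then

$$|\nabla_vG_0|=j'(|v|)+r\rho|\nabla\Omega(v/\rho)|\ge r\rho,$$

which is impossible. Thus $|v|\le1$. If $n$ were in the cap, then in the chart $u$ we would have

$$\nabla_{(t,u,v)}G_0=r\rho\,\big(\rho\nabla_t\Lambda,\ u/\rho+\nabla_u\Lambda+O(\kappa^2),\ \nabla_v\Lambda\big),$$

with the derivatives of $\Lambda$ evaluated at $(r,t,(u,v)/\rho)$. The chart is uniformly bi-Lipschitz on the cap. So (10) gives $\sigma\ge cr\rho$ for small $\kappa$, a contradiction when $c_1\le c$. This proves the claim.

Consequently $\Delta=-r\rho^2\Omega(v/\rho)$ near $y$. The tangential derivative in $w$ has norm $r|u|/|w|$, so $r|u|\le2\sigma<2Nr\rho$. Since $n$ is outside the cap, this forces $\langle x,n\rangle\ge0$. Hence $r-\langle x,n\rangle\le r|u|\le2\sigma$. Finally, $j(|v|)+r\rho^2\Omega(v/\rho)$ is convex in $v$, vanishes at $0$, and has gradient of norm at most $\sigma$ at our point. It is therefore at most $\sigma|v|$. This proves (15).

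*Step 5: property (iii).* Put $G(x,y)=G_0(\phi(|x|/r_0)x,y)$ for all $x\in H$. Properties (i) and (ii) persist, $G\ge-2$ and $\widehat G\ge0$. Put $\pi_1(x)=Mj(4|x|/r_0)$, with $M$ so large that $|\nabla\pi_1|\ge1+\sup|\nabla_xG|$ for $|x|\ge r_0/2$. This function satisfies (i). We show that

$$G(x,y)\ge-r_0/16\ \Longrightarrow\ |\mu\nabla_xG+\nabla\pi_1|\ge\mu/2\quad(0\le\mu\le1).\tag{16}$$

This is clear for $r\ge r_0/2$. For $r<r_0/2$ we have $\vartheta(W)\ge G-2r>-\frac18$. Hence $W>-\frac18$ and $\nabla_xG=n+O(\kappa)$. If $r\le r_0/4$, then $\nabla\pi_1=0$ and (16) follows. Otherwise $\langle x,n\rangle\ge G-\Delta\ge-r/2$, and $\nabla\pi_1=\nu x/r$ with $\nu\ge0$. Then

$$|\mu n+\nu x/r|^2\ge\mu^2-\mu\nu+\nu^2\ge\tfrac34\mu^2,$$

which gives (16) for small $\kappa$.

Finally, compose $G$ with an increasing $C^\infty$ diffeomorphism of $\mathbb R$ that sends $-2,\,-r_0/16,\,0$ to $-2,\,-1,\,20$. Multiply $\pi_1$ by an upper bound for its derivative on the range of $G$. This preserves (i) and (ii), and turns (16) into (iii). ∎

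The function $G$ has the required behaviour in $y$ only. We couple two copies, with the players exchanged, to obtain it in both variables.

**Theorem 4.4.** (Positive duality gap) *Let $0\le\theta<1$. There is a $\theta$-regular $C^\infty$ function $f:\ell^2\times\ell^2\to\mathbb R$ with $f(y,x)=-f(x,y)$ such that (4) and (5) hold on the whole space with*

$$\psi(\sigma)=\varphi(\sigma)=C(\sigma^{1-\theta}+\sigma^2),$$

*and yet*

$$-\infty<\sup_y\inf_xf\le-1,\qquad1\le\inf_x\sup_yf<\infty .$$

*Moreover, for $K=\mathbb R_+$, $e=\lambda=1$ and $C_1=C_2=\ell^2$, there are $C^\infty$ terms $h,g$ of price $\psi$ such that (H1) and the strong form of (H2) hold. The pair is self-dual, both values are finite, and $\operatorname{val}(\mathrm{MP})-\operatorname{val}(\mathrm{MD})\ge2$.*

*Proof.* Choose a smooth $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[10,\infty)$ and $0\le\chi'\le\frac14$. Choose a smooth convex $\nu$ with $\nu=0$ on $(-\infty,0]$ and $\nu'=1$ on $[1,\infty)$. Put

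$$M(a,b)=a+b-\chi(a)\nu(b)+\chi(-b)\nu(-a).$$

Then $M(-b,-a)=-M(a,b)$. On $\{a\ge-2,\ b\le2\}$ the partial derivatives $M_a,M_b$ lie in $[0,1]$, and

$$M_b\ge\tfrac12\ \text{ if }a,b<0,\qquad M_a\ge\tfrac12\ \text{ otherwise}.\tag{17}$$

Identify $\ell^2$ with $H\times Z$. For $x=(x_1,x_2)$ and $y=(y_1,y_2)$ define

$$a=G(x_1,y_2),\qquad b=-G(y_1,x_2),\qquad\Pi(x)=\pi_1(x_1)+\pi_2(x_2),$$
$$f(x,y)=M(a,b)+\Pi(x)-\Pi(y).$$

This function is skew-symmetric, and it is $\theta$-regular by Lemma 4.3(i). Its $y$-gradient has components

$$-M_b\nabla_xG(y_1,x_2)-\nabla\pi_1(y_1),\qquad M_a\nabla_yG(x_1,y_2)-\nabla\pi_2(y_2).\tag{18}$$

Put $\sigma=|\nabla_yf(x,y)|$ and $\alpha=1-\theta$. Since $|\nabla\Pi(y)|\le\sigma+C$, we have

$$\Phi(x)-f(x,y)\le C+\Pi(y)\le C(1+\sigma^2).$$

So $\Phi$ is finite, and it suffices to prove (4) for small $\sigma$.

Let $\sigma$ be small. If $b\le1$, Lemma 4.3(iii) and (18) give $M_b\le\sigma/c<\frac12$. By (17), $a$ and $b$ cannot both be negative, so $M_a\ge\frac12$. The sign condition in Lemma 4.3(ii) and (18) now give

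$$|\nabla_yG(x_1,y_2)|+|\nabla\pi_2(y_2)|\le C\sigma .$$

Therefore $\sigma>0$ and $a\ge\widehat G(x_1)-C\sigma^\alpha\ge19$.

For $a\ge10$ we have $M(a,b)=a+b-\nu(b)$, so $M_b=0$ if $b\ge1$. Thus $M_b\le\sigma/c$ in all cases, and in particular $b>0$. By (18), $|\nabla\pi_1(y_1)|\le C\sigma$, and so $\Pi(y)\le C\sigma$. Monotonicity of $M$ and concavity of $b-\nu(b)$ yield

$$\begin{aligned}\Phi(x)-f(x,y)&\le M(\widehat G(x_1),2)-M(a,b)+\Pi(y)\\&\le\widehat G(x_1)-a+2M_b+\Pi(y)\le C\sigma^\alpha .\end{aligned}$$

This proves (4). At the same points, $f(x,y)\ge a-\Pi(y)\ge1$. Lemma 2.3 provides such a point $y$ for every $x$, so $\Phi\ge1$. Skew-symmetry gives (5) and $\Psi\le-1$.

Since $\sigma$ never vanishes, $\mu(x,y)=\sigma^2/(2\psi(\sigma))$ is positive and $C^\infty$. Put

$$h(x,y,p)=-\tfrac12\mu|p|^2,\qquad\eta_2=\nabla_yf(x,y)/\mu,\qquad g(u,v,r)=-h(v,u,r).$$

By Example 3.1(iii), $h$ has price $\psi$. For all $p$ and $v$,

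$$\langle\eta_2,\nabla_yf+\nabla_ph\rangle+h^\sharp=\frac{\sigma^2}\mu-\langle\nabla_yf,p\rangle+\frac\mu2|p|^2\ge\psi(\sigma)\ge f(x,v)-f(x,y).$$

This implies (H1). By skew-symmetry, $g$ has price $\psi$, the strong form of (H2) holds, and (MD) is (MP) with the sign reversed. Both programs are feasible, and (3) gives $P\ge\Phi(x)\ge1$. Hence $D\le-1$. ∎

A gauge of order $1-\theta$ also has every smaller positive order. Theorems 3.4 and 4.4 therefore give the threshold.

**Corollary 4.5.** *Let $0\le\theta\le1$ and $\alpha>0$. Consider all pairs (MP), (MD) in Hilbert spaces that satisfy (H1) and (H2), with $\theta$-regular $F$, prices of order $\alpha$, and finite primal value. All these pairs have zero duality gap if and only if $\alpha+\theta>1$.*

## 5. Conclusion.

For a fixed weight vector and finite primal value, the hypotheses of weak duality close the gap when the weighted objective is $\theta$-regular and the higher-order terms have prices $o(\sigma^{1-\theta})$. The efficient solution, definite Hessian and independent gradients assumed in [16] are not needed for this. In Hilbert spaces $o$ cannot be replaced by $O$ for any $\theta<1$, even for self-dual scalar programs with $C^\infty$ data. The counterexample is infinite-dimensional, and the threshold refers to the Lipschitz coupling (2). We have not determined the threshold when the coupling is only Hölder continuous.
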